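# When Does Nonconvex Pairwise Fusion Change the Clusters in Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fusion Penalized Federated Clustering (FPFC) groups devices by applying the nonconvex SCAD penalty to pairwise differences of their parameters. We ask when this gives different clusters from the convex $\ell_1$ penalty. If the local losses differ only by linear terms and are $\mu$-strongly convex with $\mu>1/(a-1)$, where $a$ is the SCAD parameter, it never does: the two partitions coincide at every regularization level, and one round of communication determines them all. For global minimizers with quadratic losses, this persists into the nonconvex range $\mu>1/(a+1)$. Both constants are sharp. The two cluster paths remain interleaved when the Hessians differ slightly. For high-dimensional regression with independent Gaussian designs, we find the exact sample size needed to fuse the true clusters, for a general class of concave penalties. With $L$ equal clusters at mutual distance $b$, dimension $d$ and noise level $\sigma$, the $\ell_1$ penalty needs $(L(L-1)+2L^2\sigma^2/b^2)\,d$ samples per device. SCAD removes the first term as the noise vanishes and gains nothing when the noise is large.

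## 1 Introduction

Clustered federated learning (FL) fits one model to each of several unknown groups of devices. Yu, Liu, Wang and Sun [1] find the groups by penalizing all pairwise differences of local parameters, and their FPFC algorithm minimizes the resulting objective. They choose the SCAD penalty [2] over the $\ell_1$ (sum-of-norms) penalty because it does not shrink large differences, and they attribute better clustering to this lack of bias.

However, bias concerns where a cluster is placed, and moving a cluster need not change its members. This suggests a basic question: *through what mechanism, if any, does the shape of the penalty affect the partition?* We show that there are two. A strongly concave penalty creates additional stationary points. Independently of this, differences between the devices' Hessians turn a common bias into forces that pull a cluster apart. When neither mechanism is present, the partition depends on the penalty only through its slope at zero. Our contributions are as follows.

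- For losses with shared curvature, the partition of every stationary point refines the convex clustering of the devices' gradients. The two are equal above sharp curvature thresholds (Theorem 1).
- For unequal Hessians, the cluster paths of different penalties interleave up to an explicit factor in the regularization parameter (Theorem 2).
- The same mechanism acts on the FPFC iterates. Under shared curvature, no number of Byzantine devices can pull a cohesive group apart (Theorem 3).
- In a linear model with independent designs, we determine the sharp threshold for exact recovery, for arbitrary cluster centers. Below it, recovery fails for all regularization parameters and all stationary points simultaneously (Theorem 4).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the theorems, Section 5 compares SCAD with $\ell_1$ explicitly, and Section 6 concludes. All proofs are in the appendix.

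## 2 Related work

### 2.1 Convex fusion

Chiquet, Gutierrez and Rigaill [3] characterized the clusters of convex clustering by a flow condition and deduced that the path is nested; see also [4, Theorem 1]. Dunlap and Mourrat [5] called the sets satisfying this condition *cohesive*. They studied the quantity in our Definition 2 and used it to prove that nearby balls are not separated. These results concern the loss $\|x-\beta_i\|^2$ with the convex penalty, and our lemmas build directly on their argument. For scalar parameters, invariance of total variation solutions under a change of the common convex loss is also known [6].

Armacki et al. [7] gave sufficient conditions for recovery in FL with general convex losses. Their lifting of a pooled solution is the convex prototype of our Lemma 2(b). Theorem 4 supplies matching necessary and sufficient conditions in a random design model.

### 2.2 Nonconvex fusion

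The theory of concave fusion in [8] and [1] shows that the oracle estimator is a local minimizer when the clusters are far enough apart. It does not determine the partition for other data or other tuning parameters. Chi and Steinerberger [9] asked which tree a folded concave penalty recovers, in connection with reweighted convex clustering. Above its thresholds, Theorem 1 identifies this tree as that of *unweighted* convex clustering.

The convexity of a strongly convex loss plus a mildly concave penalty is standard [10]. The energy estimate for Theorem 3 is of the kind used for Douglas–Rachford splitting in that setting [11]. Byzantine robustness of clustered FL has been proved for other algorithms, which use robust aggregation [12].

**Notations.** Write $[m]=\{1,\dots,m\}$ and let $\|\cdot\|$ be the Euclidean norm. For $G\subseteq[m]$, put $p_G=|G|/m$ and $f_G=|G|^{-1}\sum_{i\in G}f_i$, and let $\bar x_G$ be the mean of $(x_i)_{i\in G}$. The sum $\sum_{i<j\in G}$ runs over pairs in $G$. "With high probability" (w.h.p.) means with probability tending to one.

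## 3 Clusters of the pairwise fusion objective

Device $i$ has a continuously differentiable loss $f_i:\mathbb R^d\to\mathbb R$. The objective of [1] is

$$F(\omega)=\sum_{i=1}^m f_i(\omega_i)+\frac1m\sum_{i<j}g(\|\omega_i-\omega_j\|).\tag{1}$$

The *clusters* of $\omega$ are the maximal sets of devices with equal parameters. They form the *partition* of $\omega$.

**Definition 1** (Admissible penalty). A function $g$ on $[0,\infty)$ is admissible with *slope* $\lambda>0$ if it is continuously differentiable, concave and nondecreasing, $g(0)=0$, $g'(0)=\lambda$, and $g(t)+\kappa t^2/2$ is convex for some $\kappa\ge0$. We take the smallest such $\kappa$, and set
$$\kappa_0=\sup_{t>0}\frac{2(\lambda t-g(t))}{t^2}\le\kappa .$$

All penalties in (1) are assumed admissible. The $\ell_1$ penalty $g(t)=\lambda t$ has $\kappa=\kappa_0=0$, and MCP [10] has $\kappa=\kappa_0=1/a$. For SCAD with $a>2$,
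$$g'(t)=\min\Big\{\lambda,\frac{(a\lambda-t)_+}{a-1}\Big\},\qquad \kappa=\frac1{a-1},\qquad \kappa_0=\frac1{a+1},$$
where the supremum is attained at $t=(a+1)\lambda$.

Let $D(x)=\{g'(\|x\|)x/\|x\|\}$ for $x\ne0$, and let $D(0)$ be the closed ball of radius $\lambda$. Then $D(x)+\kappa x$ is the subdifferential of the convex function $g(\|x\|)+\kappa\|x\|^2/2$. Hence, for $v\in D(x)$ and $v'\in D(x')$,

$$\|v\|\le\lambda,\qquad \langle v-v',x-x'\rangle\ge-\kappa\|x-x'\|^2.\tag{2}$$

As in the KKT conditions of [1], $\omega$ is *stationary* if there are $v_{ij}=-v_{ji}\in D(\omega_i-\omega_j)$ with

$$\nabla f_i(\omega_i)+\frac1m\sum_j v_{ij}=0,\qquad i\in[m].\tag{3}$$

Local minimizers are stationary. We often use the identity

$$\sum_{i<j\in G}\|x_i-x_j\|^2=|G|\sum_{i\in G}\|x_i-\bar x_G\|^2.\tag{4}$$

It shows that if every $f_i$ is $\mu$-strongly convex with $\mu>\kappa$, then $F$ is $(\mu-\kappa)$-strongly convex and has exactly one stationary point.

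**Definition 2** (Cohesion). A *flow* for $x=(x_i)_{i\in G}$ is a family $w_{ij}=-w_{ji}$, $i,j\in G$, with $\frac1m\sum_{j\in G}w_{ij}=x_i-\bar x_G$. Let $c_G(x)$ be the minimum of $\max_{i,j}\|w_{ij}\|$ over all flows. For $z\in\mathbb R^d$, put
$$\lambda_G(z)=c_G\big((\nabla f_i(z))_{i\in G}\big).$$

Thus $\lambda_G(z)$ is the slope needed to hold $G$ together at the point $z$.

**Lemma 1.** *The function $c_G$ is a seminorm, and for all $(\eta_i)_{i\in G}$,*
$$\Big|\sum_{i\in G}\langle x_i-\bar x_G,\eta_i\rangle\Big|\le\frac{c_G(x)}m\sum_{i<j\in G}\|\eta_i-\eta_j\|.\tag{5}$$
*If $|G|\ge2$, then*
$$\min_{i\ne j}\|x_i-x_j\|\le p_G\,c_G(x)\le\max_{i,j}\|x_i-x_j\|.\tag{6}$$

Given a partition $G_1,\dots,G_L$ with $p_l=p_{G_l}$, let $\omega(z)$ equal $z_l$ on $G_l$. The *pooled objective* is
$$R(z)=\frac{F(\omega(z))}m=\sum_lp_lf_{G_l}(z_l)+\sum_{l<l'}p_lp_{l'}\,g(\|z_l-z_{l'}\|).$$
A point $z$ is stationary for $R$ if $\nabla f_{G_l}(z_l)+\sum_{l'}p_{l'}v_{ll'}=0$ for all $l$, with $v_{ll'}=-v_{l'l}\in D(z_l-z_{l'})$.

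**Lemma 2.**

*(a) If $G$ is a cluster of a stationary point, with common value $x$, then $\lambda_G(x)\le\lambda$ and $\|\nabla f_G(x)\|\le\lambda(1-p_G)$. The cluster values are stationary for the pooled objective of the partition.*

*(b) If $z$ is stationary for $R$ and $\lambda_{G_l}(z_l)\le\lambda$ for all $l$, then $\omega(z)$ is stationary for $F$.*

*(c) If $z$ is a (strict) local minimizer of $R$ with distinct entries and $\lambda_{G_l}(z_l)<\lambda$ for all $l$, then $\omega(z)$ is a (strict) local minimizer of $F$.*

**Lemma 3.** *Let $f_i$ be $\mu$-strongly convex for $i\in G$, with $\mu>\kappa$. Suppose that $\lambda_G(x)\le\lambda$ whenever $\|\nabla f_G(x)\|\le\lambda(1-p_G)$. Then $G$ lies in a single cluster of every stationary point, whatever the other losses are.*

## 4 Theoretical guarantees

We first treat devices whose losses have the same curvature. We then allow the curvatures to differ, first deterministically and then through random designs.

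**Assumption 1** (Shared curvature). Up to additive constants, $f_i(x)=\varphi(x)-\langle\beta_i,x\rangle$ for a common function $\varphi$.

This covers mean estimation. It also covers linear, logistic and softmax regression when the devices have the same covariates and different responses. Under Assumption 1, $\lambda_G(x)=c_G(\beta)$ for every $x$, and we call $G$ *cohesive* if $c_G(\beta)\le\lambda$. Let $\Pi_\lambda$ be the partition of the solution of the convex clustering problem

$$\min_x\ \frac12\sum_i\|x_i-\beta_i\|^2+\frac\lambda m\sum_{i<j}\|x_i-x_j\|.\tag{7}$$

**Theorem 1.** *Suppose Assumption 1 holds and $g$ has slope $\lambda$.*

*(a) The partition of every stationary point of $F$ refines $\Pi_\lambda$. If $F$ is coercive, some stationary point has partition $\Pi_\lambda$. It can be taken to be a local minimizer unless $\lambda$ is one of the finitely many numbers $c_G(\beta)$.*

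*(b) If $\varphi$ is $\mu$-strongly convex and $\mu>\kappa$, the unique stationary point has partition $\Pi_\lambda$.*

*(c) If $\varphi(x)=\frac12x^\top Hx$ with $H\succeq\mu I$ and $\mu>\kappa_0$, every global minimizer has partition $\Pi_\lambda$.*

*(d) For SCAD both thresholds are sharp, already for $d=1$ and $\varphi(x)=\mu x^2/2$. If $0<\mu<1/(a-1)$, a strict local minimizer can separate two devices with identical losses. If $0<\mu<1/(a+1)$, there are data for which no global minimizer has partition $\Pi_\lambda$.*

Part (a) needs no convexity. It says that, under shared curvature, a concave penalty can never join devices that convex clustering keeps apart at the same $\lambda$.

**Remark 1** (One round of communication). At any common point $\omega^0$, the vectors $-\nabla f_i(\omega^0)$ are a translate of the $\beta_i$. In cases (b) and (c), one round of gradients therefore determines the partition for every $\lambda$. These partitions are nested, since a cohesive set stays cohesive as $\lambda$ grows.

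**Remark 2** (Scope). The squared loss of [1] with $X_i^\top X_i=n_iI$ has $\mu=2$. Their choice $a=3.7$ gives $\kappa<0.38$, so (b) applies. Cross-entropy without a ridge term falls under (a) only. The objective of [8] has no factor $1/m$ in front of the penalty, which corresponds to $\mu=1/m$. For large $m$ that normalization is outside (b) and (c).

**Remark 3** (Smoothing). FPFC replaces $g(t)$ on $[0,\xi]$ by $\lambda t^2/(2\xi)+\xi\lambda/2$, where $\xi<\lambda$. This raises $F$ by at most $m\xi\lambda/4$. In case (b), the smoothed and exact minimizers are thus within squared distance $m\xi\lambda/(2(\mu-\kappa))$. Thresholding pairwise distances at $\nu$ eventually returns $\Pi_\lambda$ as $\nu\to0$ and $\xi/\nu^2\to0$.

The next result shows that the equivalence is stable.

**Theorem 2.** *Let $G$ be a cluster of a stationary point for a penalty of slope $\lambda$. For $i,j\in G$, let $f_i$ be $\mu$-strongly convex and let $\nabla f_i-\nabla f_j$ be $\delta$-Lipschitz. Suppose that*
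$$\epsilon:=\frac{\delta(1-p_G)}{\mu\,p_G}<1.$$
*Then, for every penalty with constant $\hat\kappa<\mu$ and slope $\hat\lambda\ge\lambda\frac{1+\epsilon}{1-\epsilon}$, the set $G$ lies in a single cluster of every stationary point. For any $\epsilon>1$, no finite factor can replace $\frac{1+\epsilon}{1-\epsilon}$.*

We now turn to the iterates. Let $\tilde g$ be the smoothed SCAD penalty with $0\le\xi<\lambda$, where $\xi=0$ means no smoothing. With full participation and exact local solves, FPFC starts from equal $\omega_i^0$ and $\theta^0=v^0=0$, and performs

$$\begin{aligned}
\zeta_i^k&=\tfrac1m\textstyle\sum_j(\omega_j^k+\theta_{ij}^k-v_{ij}^k/\rho),\\
\omega_i^{k+1}&=\arg\min_x\ f_i(x)+\tfrac\rho2\|x-\zeta_i^k\|^2,\\
\theta_{ij}^{k+1}&=\arg\min_\theta\ \tilde g(\|\theta\|)+\tfrac\rho2\|\omega_i^{k+1}-\omega_j^{k+1}+v_{ij}^k/\rho-\theta\|^2,\\
v_{ij}^{k+1}&=v_{ij}^k+\rho(\omega_i^{k+1}-\omega_j^{k+1}-\theta_{ij}^{k+1}).
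\end{aligned}\tag{8}$$

**Theorem 3.** *Let the devices in $G$, $|G|\ge2$, satisfy Assumption 1 with $\varphi$ $\mu$-strongly convex and $\mu>\kappa$, and let $G$ be cohesive. Suppose that these devices and the server follow (8) with $\rho\ge2\kappa(\mu+\kappa)/(\mu-\kappa)$, while all other devices upload arbitrary vectors $\omega_j^k$ for $k\ge1$. Then, for every $K\geq1$,*
$$\frac1K\sum_{k=1}^K\binom{|G|}2^{-1}\sum_{i<j\in G}\|\omega_i^k-\omega_j^k\|^2\le\frac1{\mu-\kappa}\Big(\frac{\lambda^2}{\rho K}+\frac{\xi\lambda}2\Big).$$

The attackers may be adaptive and in the majority. They can still move the group or attach themselves to it. The proof does not use the flat tail of SCAD.

Finally, we consider the linear model of [1] with independent designs. The devices then share their population Hessian but not their empirical Hessians.

**Assumption 2** (Gaussian designs). Fix $L\ge2$, positive rational proportions $p_l$ summing to one, and distinct $\alpha_1,\dots,\alpha_L\in\mathbb R^L$, padded with zeros to lie in $\mathbb R^d$. Fix $\sigma\ge0$ and $\mu,\gamma>0$. The true cluster $G_l$ has $p_lm$ devices, and for $i\in G_l$,
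$$y_i=X_i\alpha_l+\sigma\tau_i,\qquad f_i(x)=\frac\mu{2n}\|y_i-X_ix\|^2 .$$
All entries of $X_i\in\mathbb R^{n\times d}$ and $\tau_i\in\mathbb R^n$ are independent standard Gaussians. We let $m,d\to\infty$ with $n/d\to\gamma$ and $\log m=o(d)$. The penalties are $g_\lambda(t)=\lambda^2g_1(t/\lambda)$, where $g_1$ has slope one and $\kappa<\mu$.

The $\ell_1$, SCAD and MCP families have this form. Let $z(\lambda)$ solve the strongly convex population problem

$$\min_z\ \frac\mu2\sum_lp_l\|z_l-\alpha_l\|^2+\sum_{l<l'}p_lp_{l'}\,g_\lambda(\|z_l-z_{l'}\|).\tag{9}$$

By Theorem 1, its entries are distinct exactly when $\lambda<\bar\lambda$, for a number $\bar\lambda>0$ that does not depend on the penalty (see Appendix D.1). Define
$$\Gamma(\lambda)=\max_l\frac{2\mu^2\big(\sigma^2+\|z_l(\lambda)-\alpha_l\|^2\big)}{\lambda^2p_l^2},\qquad \gamma_g=\inf_{0<\lambda<\bar\lambda}\Gamma(\lambda).$$

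**Theorem 4.** *Suppose Assumption 2 holds.*

*(a) If $\lambda<\bar\lambda$ is fixed and $\gamma>\Gamma(\lambda)$, then w.h.p. $F$ has a strict local minimizer with the true partition. Such a $\lambda$ exists whenever $\gamma>\gamma_g$.*

*(b) If $\gamma<\gamma_g$, then w.h.p. there is no $\lambda>0$ for which any stationary point has the true partition.*

*(c) Let $\gamma>1$ and $\mu(1-\gamma^{-1/2})^2>\kappa$. Then w.h.p. the stationary point is unique for every $\lambda$. If $\lambda<\bar\lambda$ is fixed and $\gamma<\Gamma(\lambda)$, then w.h.p. some true cluster breaks entirely into singletons. If, in addition, the centers are equidistant and the $p_l$ are equal, all $m$ devices are singletons.*

The shape of the penalty enters $\Gamma$ only through the squared bias $\|z_l(\lambda)-\alpha_l\|^2$, which is added to the noise variance. The reason is that each device multiplies the common bias by its own random Hessian.

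## 5 Performance comparison

For equidistant centers the thresholds have closed forms.

**Corollary 1.** *In Theorem 4, let $p_l=1/L$ and $\|\alpha_l-\alpha_{l'}\|=b$ for all $l\ne l'$. Put $A=L(L-1)$ and $B=2L^2\sigma^2/b^2$. Then $\bar\lambda=\mu b$, and*
$$\gamma_{\ell_1}=A+B,\qquad \gamma_{\rm SCAD}=\min\Big\{A+B,\ \min_{0\le s\le1}\Big[As^2+B\big(\mu a-(\mu(a-1)-1)s\big)^2\Big]\Big\}.$$
*In particular, $\gamma_{\rm SCAD}\le\mu^2a^2B$, while $\gamma_{\rm SCAD}=\gamma_{\ell_1}$ whenever $A\le\mu(\mu+2)B$.*

The table evaluates these formulas for $L=4$, $\mu=2$ and $a=3.7$.

| $\sigma/b$ | 0 | 0.05 | 0.1 | 0.2 |
|---|---|---|---|---|
| Critical $n/d$ for $\ell_1$ | 12 | 12.08 | 12.32 | 13.28 |
| Critical $n/d$ for SCAD | 0 | 3.88 | 11.56 | 13.28 |

For example, take $\sigma/b=0.05$ and $n=5d$. With a suitable $\lambda$, the SCAD objective w.h.p. has a unique stationary point, and its partition is the true one. The $\ell_1$ objective misses the true partition for every $\lambda>0$, and it returns $m$ singletons at each fixed $\lambda<2b$. Both objectives are strongly convex here, so multiple local minimizers play no part in the difference.

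## 6 Conclusion

With shared curvature and moderate concavity, nonconvex pairwise fusion returns exactly the clusters of convex clustering. With independent designs, shrinkage bias acts as additional noise, and reducing it lowers the sample size for exact recovery by the amount given in Theorem 4.

Some limitations remain. Theorem 4 concerns exact fusion, so thresholding the fitted distances may still succeed below $\gamma_g$, and the case $\gamma=\gamma_g$ is not decided. Theorem 3 assumes that the honest group participates in every round and solves its subproblems exactly.

## References

[1] X. Yu, Z. Liu, W. Wang and Y. Sun. Clustered federated learning based on nonconvex pairwise fusion. arXiv:2211.04218.

[2] J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.*, 2001.

[3] J. Chiquet, P. Gutierrez and G. Rigaill. Fast tree inference with weighted fusion penalties. *J. Comput. Graph. Statist.*, 2017.

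[4] T. Jiang, S. Vavasis and C. W. Zhai. Recovery of a mixture of Gaussians by sum-of-norms clustering. *J. Mach. Learn. Res.*, 2020.

[5] A. Dunlap and J.-C. Mourrat. Sum-of-norms clustering does not separate nearby balls. *J. Mach. Learn. Res.*, 2024.

[6] C. Kirisits, O. Scherzer and E. Setterqvist. Invariant $\varphi$-minimal sets and total variation denoising on graphs. *SIAM J. Imaging Sci.*, 2019.

[7] A. Armacki, D. Bajovic, D. Jakovetic and S. Kar. Personalized federated learning via convex clustering. arXiv:2202.00718.

[8] S. Ma and J. Huang. A concave pairwise fusion approach to subgroup analysis. *J. Amer. Statist. Assoc.*, 2017.

[9] E. C. Chi and S. Steinerberger. Recovering trees with convex clustering. *SIAM J. Math. Data Sci.*, 2019.

[10] C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*, 2010.

[11] K. Guo, D. Han and X. Yuan. Convergence analysis of Douglas–Rachford splitting method for "strongly + weakly" convex programming. *SIAM J. Numer. Anal.*, 2017.

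[12] Z. Tao, K. Yang and S. R. Kulkarni. Byzantine-robust clustered federated learning. arXiv:2306.00638.

[13] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

# Appendix

## A Proofs of the lemmas

### A.1 Proof of Lemma 1

The family $w_{ij}=(x_i-x_j)/p_G$ is a flow, which gives the upper bound in (6). Flows can be added and scaled, so $c_G$ is a seminorm. Every flow satisfies
$$\sum_{i\in G}\langle x_i-\bar x_G,\eta_i\rangle=\frac1m\sum_{i<j\in G}\langle w_{ij},\eta_i-\eta_j\rangle,$$
which gives (5). Taking $\eta=x$ and using (4), we obtain

$$\sum_{i<j\in G}\|x_i-x_j\|^2\le p_G\,c_G(x)\sum_{i<j\in G}\|x_i-x_j\|.\tag{A.1}$$

This implies the lower bound in (6). ∎

### A.2 Proof of Lemma 2

(a) For $i\in G$ and $j\notin G$, the set $D(x-\omega_j)$ is a singleton, so $v_{ij}$ does not depend on $i$. Averaging (3) over $G$ gives $\nabla f_G(x)=-\frac1m\sum_{j\notin G}v_{ij}$. This is the pooled stationarity equation, and it yields the gradient bound. Subtracting it from (3) shows that $(-v_{ij})_{i,j\in G}$ is a flow for $(\nabla f_i(x))_{i\in G}$.

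(b) Between $G_l$ and $G_{l'}$, take $v_{ij}=v_{ll'}$. Inside $G_l$, take $v_{ij}=-w_{ij}$, where $w$ is an optimal flow for $(\nabla f_i(z_l))_{i\in G_l}$. Then (3) holds.

(c) Put $V(\omega)=\frac1m\sum_l\sum_{i<j\in G_l}\|\omega_i-\omega_j\|$ and $S=F-\lambda V$. The function $g(\|x\|)-\lambda\|x\|$ is $C^1$ with zero gradient at the origin. Hence $S$ is $C^1$ near $\omega(z)$, and $\nabla_iS(\omega(z))-\nabla f_i(z_l)$ is the same for all $i\in G_l$.

Write a nearby point as $\omega=\omega(z')+\eta$, where $\eta$ sums to zero on each block. By the mean value theorem and (5), as $\omega\to\omega(z)$,
$$F(\omega)-F(\omega(z'))\ge\big(\lambda-\max_l\lambda_{G_l}(z_l)\big)V(\eta)-o(\|\eta\|).$$
Since $V(\eta)\ge\|\eta\|/m$ by (4), the right side is positive for $\eta\neq0$ in a small neighborhood. Finally, $F(\omega(z'))=mR(z')$, and the claim follows. ∎

### A.3 Proof of Lemma 3

Let $\omega$ be stationary. Let $x$ minimize the strongly convex function $f_G(x)+\frac1m\sum_{j\notin G}g(\|x-\omega_j\|)$. There are $u_j\in D(x-\omega_j)$ with $\nabla f_G(x)+\frac1m\sum_{j\notin G}u_j=0$. Thus $\|\nabla f_G(x)\|\le\lambda(1-p_G)$. By hypothesis, there is a flow with $-w_{ij}\in D(0)$ such that
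$$\nabla f_i(x)-\frac1m\sum_{j\in G}w_{ij}+\frac1m\sum_{j\notin G}u_j=0,\qquad i\in G.$$
Subtract this from (3), take the inner product with $e_i=\omega_i-x$, and sum over $G$. By (2) and (4),
$$0\ge\mu\|e\|^2-\frac\kappa m\Big(\sum_{i<j\in G}\|e_i-e_j\|^2+(m-|G|)\|e\|^2\Big)\ge(\mu-\kappa)\|e\|^2 .$$
Hence $\omega_i=x$ for all $i\in G$. ∎

## B Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

Lemmas 2(a) and 3, applied to (7), recover the characterization of [3]: every block of $\Pi_\lambda$ is cohesive, and every cohesive set lies in one block.

(a) By Lemma 2(a), each cluster of a stationary point of $F$ is cohesive, so it lies in a block of $\Pi_\lambda$. If $F$ is coercive, the pooled objective of $\Pi_\lambda$ has a global minimizer $z$. By Lemma 2(b), $\omega(z)$ is stationary. Its partition must refine $\Pi_\lambda$, so the entries of $z$ are distinct. Lemma 2(c) gives the last assertion.

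(b) By Lemma 3, every block of $\Pi_\lambda$ lies in one cluster. Combine this with (a).

(c) We use an averaging argument in the spirit of Zykov symmetrization. Put $W(x)=\frac12x^\top Hx+g(\|x\|)$. By the definition of $\kappa_0$,
$$W(x)\ge\lambda\|x\|+\tfrac12(\mu-\kappa_0)\|x\|^2.$$
Let $\bar\omega$ and $\bar\beta$ be the means over $[m]$. By (4), $F(\omega)=m\big(\varphi(\bar\omega)-\langle\bar\beta,\bar\omega\rangle\big)+E(\omega)$, where
$$E(\omega)=\frac1m\sum_{i<j}W(\omega_i-\omega_j)-\sum_i\langle\beta_i-\bar\beta,\omega_i\rangle .$$
The function $E$ is invariant under common translations. Hence a global minimizer $\omega$ of $F$ also minimizes $E$.

Let $G$ be cohesive. For $r\in G$, form $\omega^{(r)}$ by moving all devices of $G$ to $\omega_r$. Averaging over $r$ leaves the total interaction between $G$ and its complement unchanged. Therefore, by (5),
$$\begin{aligned}0\le\frac1{|G|}\sum_{r\in G}E(\omega^{(r)})-E(\omega)&=\sum_{i\in G}\langle\beta_i-\bar\beta_G,\omega_i\rangle-\frac1m\sum_{i<j\in G}W(\omega_i-\omega_j)\\&\le-\frac{\mu-\kappa_0}{2m}\sum_{i<j\in G}\|\omega_i-\omega_j\|^2 .\end{aligned}$$
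So $\omega$ is constant on $G$. Together with (a), this proves (c).

(d) Take $\lambda=1$, and first let $\mu<1/(a-1)$. For $m>4$, the equation
$$\mu t+\frac{2g'(t)}m=\frac{m-2}m\tag{B.1}$$
has a solution $t\in[\frac{m-4}{m\mu},\frac{m-2}{m\mu}]$. Take $m$ so large that $t>a-1$ and $2\kappa/m<\mu$. Choose $x_1\in(0,1)$ with $x_2:=x_1+t>a$. Place devices 1 and 2 at $x_1$ and $x_2$, and all others at $0$. This point is stationary for
$$\beta_1=\mu x_1+\frac{m-2-g'(t)}m,\qquad\beta_2=\mu x_2+\frac{g'(t)}m,\qquad\beta_i=-\frac1m\quad(i\ge3),$$
and (B.1) says that $\beta_1=\beta_2$.

Near this point, the penalty terms involving the large cluster are affine. Up to an affine function, $mR$ therefore equals
$$\frac\mu2\big((m-2)z_0^2+z_1^2+z_2^2\big)+\frac1m\,g(z_2-z_1),$$
which is strongly convex because $2\kappa/m<\mu$. All three clusters have $c_G(\beta)=0$. Lemma 2(c) gives a strict local minimizer.

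Now let $\mu<\kappa_0$, and choose $t>0$ with $\mu t^2/2+g(t)<t$. Take $m=2$ and $\beta_1=-\beta_2=1/2$. By (6), $\Pi_1$ has one block. But $F(t/2,-t/2)=\frac12(\mu t^2/2+g(t)-t)<0$, whereas $F(x,x)\ge0$ for all $x$. ∎

### B.2 Proof of Theorem 2

Assume $|G|\ge2$. Let $x$ be the common value on $G$, and write $p=p_G$. If $\|\nabla f_G(x')\|\le\hat\lambda(1-p)$, then Lemma 2(a) and strong convexity give $\|x-x'\|\le(\lambda+\hat\lambda)(1-p)/\mu$. By Lemma 1,
$$\lambda_G(x')\le\lambda_G(x)+\frac\delta p\|x-x'\|\le\lambda+\epsilon(\lambda+\hat\lambda)\le\hat\lambda .$$
Lemma 3 proves the first claim.

Given $\epsilon>1$, take a rational $p$ so small that $\delta=\epsilon\mu p/(1-p)$ satisfies $\epsilon\mu>\mu+\delta/2$. Let $d=1$. Give the two equal halves of $G$ the losses $\mu x^2/2$ and $(\mu+\delta)x^2/2$, and give all other devices the loss $\mu(x-1)^2/2$. For SCAD with any $\lambda\le1/a$, the individual minimizers form a stationary point that has $G$ as a cluster.

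For $\ell_1$ with slope $\hat\lambda$, the devices outside $G$ share one value, by uniqueness and symmetry. If $G$ were a separate cluster at $x$, pooled stationarity would give $|x|=\hat\lambda(1-p)/(\mu+\delta/2)$. Then (A.1) would give $\lambda_G(x)\ge\delta|x|/p>\hat\lambda$, contradicting Lemma 2(a).

Thus $G$ is fused only when all devices are. Since (3) bounds every gradient by $\hat\lambda$, this requires $\hat\lambda\ge\mu/2$. Letting $\lambda\to0$ proves the second claim. ∎

## C Proof of Theorem 3

Fix the realized uploads of the devices outside $G$. We compare the run with a reference run, marked by primes, that receives the same uploads and keeps $G$ exactly fused.

**The reference run.** Let $w$ be a flow for $(\beta_i)_{i\in G}$ with $\|w_{ij}\|\le\lambda$. Inside $G$, set $\theta'_{ij}=0$ and $v'_{ij}=w_{ij}$ in every round. Initialize and update $\omega_i'$ and $\zeta_i'$ for $i\in G$, and the variables between $G$ and its complement, as in (8).

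By induction, $\omega_i'$, $\theta'_{ij}$ and $v'_{ij}$ for $j\notin G$ do not depend on $i\in G$. Indeed, the induction hypothesis gives $\zeta_i'=\bar\zeta'_G-(\beta_i-\bar\beta_G)/\rho$. Every local update then solves the same equation,
$$\nabla\varphi(x)-\bar\beta_G+\rho(x-\bar\zeta'_G)=0.$$
In particular, the last line of (8) also holds inside $G$.

**The difference of the runs.** Let $e_i^k=\omega_i^k-\omega_i'^k$ for $i\in G$. Define $Te$ to have the following coordinates:

- $e_i-e_j$ for each pair $i<j\in G$;
- $e_i$ for each pair with $i\in G$ and $j\notin G$;
- one last coordinate $\sum_{i\in G}e_i$.

By (4), $T^\top T=mI$. With the same indexing, put
$$r^k=Te^k,\qquad y^k=\Big(\theta^k-\theta'^k,\ \sum_{i\in G}e_i^k\Big),\qquad u^k=\Big(\frac{v^k-v'^k}\rho,\ 0\Big).$$
Then $\zeta^k-\zeta'^k=T^\top(y^k-u^k)/m$ and $u^{k+1}=u^k+r^{k+1}-y^{k+1}$. Subtracting the local optimality conditions and pairing with $me^{k+1}/\rho$ gives

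$$\langle y^k-u^k-r^{k+1},r^{k+1}\rangle\ge\frac\mu\rho\|r^{k+1}\|^2.\tag{C.1}$$

For $k\ge1$, the vector $v_{ij}^k$ is a (sub)gradient of $\tilde g(\|\cdot\|)$ at $\theta_{ij}^k$. The same holds in the reference run when $j\notin G$. Since $\tilde g(\|x\|)+\kappa\|x\|^2/2$ is convex, the second inequality in (2) applies to those pairs. Inside $G$, with $t=\|\theta_{ij}^k\|$,
$$\langle v_{ij}^k-w_{ij},\theta_{ij}^k\rangle\ge t(\tilde g'(t)-\lambda)\ge-\kappa t^2-\xi\lambda/4 .$$
With $N=\binom{|G|}2$, we obtain

$$\rho\langle u^k,y^k\rangle\ge-\kappa\|y^k\|^2-N\xi\lambda/4.\tag{C.2}$$

This also holds for $k=0$, because $y^0=0$.

**The energy estimate.** Let $q^k=y^k+u^k$, so that $q^{k+1}=q^k+r^{k+1}-y^k$. Expanding the square and using (C.1) and (C.2),
$$\rho\big(\|q^{k+1}\|^2-\|q^k\|^2\big)\le-\rho\|r^{k+1}-y^k\|^2-2\mu\|r^{k+1}\|^2+2\kappa\|y^k\|^2+\frac{N\xi\lambda}2 .$$
Young's inequality gives
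$$2\kappa\|y^k\|^2\le(\mu+\kappa)\|r^{k+1}\|^2+\frac{2\kappa(\mu+\kappa)}{\mu-\kappa}\|r^{k+1}-y^k\|^2.$$
By the condition on $\rho$,
$$\rho\big(\|q^{k+1}\|^2-\|q^k\|^2\big)\le-(\mu-\kappa)\|r^{k+1}\|^2+N\xi\lambda/2 .$$
Sum over $0\le k<K$, and use $\|q^0\|^2\le N\lambda^2/\rho^2$ and $\|r^k\|^2\ge\sum_{i<j\in G}\|\omega_i^k-\omega_j^k\|^2$. ∎

## D Exact recovery under a linear model

### D.1 Notations and preparation

Dividing $F$ by $\mu$ replaces $(\mu,\lambda,\kappa)$ by $(1,\lambda/\mu,\kappa/\mu)$ and preserves the form of the penalty family. We therefore take $\mu=1$ in D.1 and D.2. The constants $c,C,M$ do not depend on $m,n,d$.

Fix $m_0$ such that all $m_0p_l$ are integers. Problem (9) is the pooled problem of an instance of Assumption 1 with $m_0$ devices, $\varphi=\|\cdot\|^2/2$, and $\beta_i=\alpha_l$ on the $l$-th group. Each group is cohesive. By Theorem 1(b), the entries of $z(\lambda)$ are distinct exactly when
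$$\lambda<\bar\lambda(\alpha):=\min\{c_S(\beta):S\text{ is a union of at least two groups}\}.$$
By Lemma 1, $\bar\lambda$ is Lipschitz in $\alpha$, with a constant independent of $d$.

Padding with zeros preserves stationarity, so $z_l(\lambda)$ lies in $\mathbb R^L$ and does not depend on $d$. Comparison with $z=0$ in (9) bounds $z(\lambda)$ uniformly in $\lambda$. By uniqueness, $z(\lambda)$ and $\Gamma(\lambda)$ are continuous for $\lambda>0$.

We use three standard facts; see [13].

- For an $N\times d$ standard Gaussian matrix $X$, with probability at least $1-2e^{-t^2/2}$, all unit vectors $u$ satisfy $\big|\|Xu\|-\sqrt N\big|\le\sqrt d+t$.
- A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2K^2)}$.
- An average of $N$ i.i.d. subexponential variables deviates from its mean by more than a fixed $t>0$ with probability at most $2e^{-cN}$.

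Write $H_i=X_i^\top X_i/n$ and $\Delta(u)=\sqrt{2(\sigma^2+\|u\|^2)/\gamma}$. For $i\in G_l$,
$$\nabla f_i(\alpha_l+u)=X_i^\top(X_iu-\sigma\tau_i)/n.\tag{D.1}$$

**Lemma 4.** *There is a deterministic sequence $\varepsilon\to0$ such that the following hold w.h.p.*

*(i) For all $i$, the spectrum of $H_i$ lies in $[(1-\gamma^{-1/2})_+^2-\varepsilon,\ M]$, and $\|\tau_i\|\le2\sqrt n$.*

*(ii) For all $l$ and $u\in\mathbb R^d$, $\ \|\nabla f_{G_l}(\alpha_l+u)-u\|\le\varepsilon(\sigma+\|u\|)$.*

*(iii) For all $l$, all distinct $i,j\in G_l$ and all $u\in\mathbb R^L$,*
$$\big|\,\|\nabla f_i(\alpha_l+u)-\nabla f_j(\alpha_l+u)\|-\Delta(u)\big|\le\varepsilon\Delta(u).$$

*Proof.* It suffices to treat each fixed $\varepsilon>0$. Part (i) follows from a union bound, since $\log m=o(d)$.

For (ii), stack the $N=n|G_l|$ samples of $G_l$ into $(X,\tau)$. Since $d/N\to0$, we have $\|X^\top X/N-I\|\to0$ in probability. Also $\mathbb E\|X^\top\tau/N\|^2=d/N\to0$.

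For (iii), put $h_i=X_iu-s\tau_i$ and consider the quadratic form
$$Q_{ij}(u,s)=\|X_i^\top h_i-X_j^\top h_j\|^2/n^2$$
on $\mathbb R^{L+1}$. Fix a unit vector $(u,s)$. Then $h_i$ and $h_j$ are independent standard Gaussian vectors. Choose a unit vector $e$ with $u=\|u\|e$.

The component of $(X_i^\top h_i-X_j^\top h_j)/n$ along $e$ is an average of $n$ i.i.d. centered subexponential variables. Given $X_ie,X_je,\tau_i,\tau_j$, the orthogonal component is a centered Gaussian vector with covariance $n^{-2}(\|h_i\|^2+\|h_j\|^2)I_{d-1}$. Its squared norm is therefore $n^{-2}$ times a product of independent $\chi^2_{2n}$ and $\chi^2_{d-1}$ variables.

Hence $Q_{ij}(u,s)$ is within any fixed tolerance of $2/\gamma$, except with probability $Ce^{-cd}$. By polarization, finitely many unit vectors determine the matrix of $Q_{ij}$. A union bound over these vectors and all pairs shows that the matrices converge to $(2/\gamma)I$ uniformly in $i,j$. Setting $s=\sigma$ gives (iii). ∎

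**Lemma 5.** *On the event of Lemma 4, for large $m$, the following hold uniformly in $\lambda>0$. The pooled objective of the true partition is strongly convex, and its minimizer $\hat z$ satisfies $\hat z=z(\lambda)+O(\varepsilon)$. If $\hat z$ has distinct entries, then $\lambda<\bar\lambda+C\varepsilon$. With $\Delta_l=\Delta(z_l(\lambda)-\alpha_l)$, all distinct $i,j\in G_l$ satisfy*
$$\|\nabla f_i(\hat z_l)-\nabla f_j(\hat z_l)\|=\Delta_l+O(\varepsilon)\max_{l'}\Delta_{l'}.\tag{D.2}$$
*Consequently,*
$$\max_l\lambda_{G_l}(\hat z_l)=(1+O(\varepsilon))\,\lambda\sqrt{\Gamma(\lambda)/\gamma}.\tag{D.3}$$

*Proof.* By (ii), the Hessian of $f_{G_l}$ is within $\varepsilon$ of $I$. Strong convexity follows from $\kappa<1$ and
$$\sum_{l<l'}p_lp_{l'}\|e_l-e_{l'}\|^2\le\sum_lp_l\|e_l\|^2.$$

Put $\hat\alpha_l=\hat z_l-\nabla f_{G_l}(\hat z_l)$. Then $\hat z$ satisfies the stationarity equations of (9) with centers $\hat\alpha$. Subtracting those of $z=z(\lambda)$ and using (2),
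$$(1-\kappa)\sum_lp_l\|\hat z_l-z_l\|^2\le\sum_lp_l\langle\hat\alpha_l-\alpha_l,\hat z_l-z_l\rangle .$$
Together with (ii), this gives
$$\|\hat z-z\|\le C\|\hat\alpha-\alpha\|\le C'\varepsilon\big(\sigma+\|z-\alpha\|+\|\hat z-z\|\big).$$
Absorbing the last term shows that $\|\hat z-z\|$ and $\|\hat\alpha-\alpha\|$ are both $O(\varepsilon)\max_l\Delta_l$, which is $O(\varepsilon)$.

If $\hat z$ has distinct entries, then $\lambda<\bar\lambda(\hat\alpha)\le\bar\lambda+C\varepsilon$. Applying (iii) at $u=z_l-\alpha_l$ and using $\|H_i\|\le M$ gives (D.2). Finally, (D.3) follows from both sides of (6), because $\max_l\Delta_l/p_l=\lambda\sqrt{\Gamma(\lambda)/\gamma}$. ∎

### D.2 Proof of Theorem 4

Work on the event of Lemma 4.

**(a)** Since $z(\lambda)$ has distinct entries, so does $\hat z$ for large $m$. By (D.3), $\lambda_{G_l}(\hat z_l)<\lambda$ for all $l$. Apply Lemma 2(c).

**(b)** Choose $\gamma'\in(\gamma,\gamma_g)$. By continuity, $\Gamma\ge\gamma'$ on $(0,\bar\lambda+c]$ for some $c>0$. Suppose that, for some $\lambda$, a stationary point has the true partition. By Lemma 2(a), its cluster values are $\hat z$. They are distinct, so $\lambda<\bar\lambda+C\varepsilon$. For large $m$, (D.3) then gives $\max_l\lambda_{G_l}(\hat z_l)>\lambda$, contradicting Lemma 2(a).

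**(c)** Fix $\mu_1$ with $\kappa<\mu_1<(1-\gamma^{-1/2})^2$. Let $\mathcal E$ be the set of data $Z=(X_i,\tau_i)_{i\in[m]}$ such that $\mu_1I\preceq H_i\preceq MI$ and $\|\tau_i\|\le2\sqrt n$ for all $i$. Then $P(\mathcal E)\to1$, and on $\mathcal E$ the objective is $(\mu_1-\kappa)$-strongly convex for every $\lambda$.

Now fix $\lambda<\bar\lambda$ with $\gamma<\Gamma(\lambda)$, and let $\omega^*$ be the minimizer. Since $\|\nabla f_i(\omega_i^*)\|\le\lambda$, (D.1) gives $\max_i\|\omega_i^*\|\le C$ on $\mathcal E$. We proceed in three steps.

*Step 1: some true cluster has diameter bounded below.* Choose $l$ with $\Delta_l>\lambda p_l$. Set $\eta_i=\nabla f_{G_l}(\hat z_l)-\nabla f_i(\hat z_l)$ on $G_l$, and $\eta_i=0$ elsewhere. The $\eta_i$ sum to zero. By (D.2), they are bounded, and their pairwise distances in $G_l$ are $\Delta_l+o(1)$.

Move from $\omega(\hat z)$ to $\omega(\hat z)+s\eta$, with $s>0$. The three parts of $F$ change as follows.

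- By (4), the losses change by at most $-s\frac{|G_l|-1}2(\Delta_l^2+o(1))+Cs^2m$.
- The penalty inside $G_l$ rises by at most $s\frac{|G_l|-1}2\lambda p_l(\Delta_l+o(1))$.
- The penalty between clusters rises by at most $Cs^2m$.

For the last item, concavity and monotonicity of $g$ give
$$g(\|x+h\|)\le g(\|x\|)+\frac{g'(\|x\|)}{\|x\|}\Big(\langle x,h\rangle+\frac{\|h\|^2}2\Big).$$
The linear terms cancel because $\sum_i\eta_i=0$, and the distances between the entries of $\hat z$ are bounded below.

A small fixed $s$ now yields $F(\omega^*)\le F(\omega(\hat z))-cm$. On the other hand, let $\Lambda$ be the largest diameter of a true cluster in $\omega^*$. Replacing each $\omega_i^*$ by the mean over its true cluster raises $F$ by at most $Cm\Lambda$, and the resulting value is at least $F(\omega(\hat z))$. Hence $\Lambda\ge c/C$.

*Step 2: all pairwise distances concentrate.* Let $Z,Z'\in\mathcal E$ have losses $f_i,f_i'$ and objectives $F,F'$. The vector $(\nabla f_i'(\omega_i^*(Z))-\nabla f_i(\omega_i^*(Z)))_i$ is a subgradient of $F'$ at $\omega^*(Z)$. By (D.1) and the bounds on $\mathcal E$, its $i$-th entry has norm at most
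$$Cn^{-1/2}\big(\|X_i-X_i'\|_F+\|\tau_i-\tau_i'\|\big).$$
Strong convexity gives $\|\omega^*(Z)-\omega^*(Z')\|\le Cn^{-1/2}\|Z-Z'\|$. Thus
$$d_{ij}(Z)=\inf_{Z'\in\mathcal E}\big\{\|\omega_i^*(Z')-\omega_j^*(Z')\|+2Cn^{-1/2}\|Z-Z'\|\big\}$$
is $2Cn^{-1/2}$-Lipschitz and equals $\|\omega_i^*-\omega_j^*\|$ on $\mathcal E$.

This construction respects permutations of devices within true clusters. For distinct $i\in G_l$ and $j\in G_{l'}$, the mean of $d_{ij}$ is therefore a number $t_{ll'}$ that does not depend on the choice of $i,j$. Gaussian concentration and $\log m=o(n)$ give, w.h.p. and uniformly over all pairs,
$$\|\omega_i^*-\omega_j^*\|=t_{ll'}+o(1).\tag{D.4}$$

*Step 3: singletons.* By Step 1 and (D.4), $\max_lt_{ll}$ is bounded away from zero. For a maximizing $l$, all pairs in $G_l$ are therefore separated. If a device of $G_l$ coincided with a device $j\in G_{l'}$, $l'\ne l$, then $t_{ll'}=o(1)$. By (D.4), all of $G_l$ would be within $o(1)$ of $\omega_j^*$, a contradiction. So every device in $G_l$ is a singleton.

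If the centers are equidistant, every permutation of them is induced by an isometry of $\mathbb R^d$. The law of the designs and the set $\mathcal E$ are orthogonally invariant. When the $p_l$ are also equal, all $t_{ll}$ therefore coincide, and the argument applies to every $l$. ∎

### D.3 Proof of Corollary 1

We restore $\mu$. The function $\mu t+g_\lambda'(t)$ starts at $\lambda$ and increases at rate at least $\mu-\kappa$. For $\lambda<\mu b$, there is thus a unique $t\in(0,b]$ with $\mu(b-t)=g_\lambda'(t)$. Let $\bar\alpha$ be the mean of the centers. Substitution into the stationarity equations of (9) shows that
$$z_l(\lambda)=\bar\alpha+\frac tb(\alpha_l-\bar\alpha).$$
Since $t\to0$ as $\lambda\uparrow\mu b$, we have $\bar\lambda=\mu b$. Using $\|\alpha_l-\bar\alpha\|^2=b^2(L-1)/(2L)$ and writing $s=g_\lambda'(t)/\lambda$, we obtain
$$\Gamma(\lambda)=As^2+B\Big(\frac{\mu b}\lambda\Big)^2,\qquad\frac{\mu b}\lambda=\mu\frac t\lambda+s .$$
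As $\lambda$ ranges over $(0,\mu b)$, the ratio $t/\lambda$ ranges over $(0,\infty)$.

For $\ell_1$, and for SCAD with $t/\lambda\le1$, we have $s=1$, and the infimum is $A+B$. For SCAD with $1\le t/\lambda\le a$, we have $t/\lambda=a-(a-1)s$, which gives the inner minimum in the statement. The range $t/\lambda>a$ does no better than $t/\lambda=a$.

Taking $s=0$ gives $\gamma_{\rm SCAD}\le\mu^2a^2B$. Since $\mu(a-1)>1$, the inner minimum is at least $(\mu+1)^2B$. This is at least $A+B$ when $A\le\mu(\mu+2)B$. ∎
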